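\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\begin{center}
{\large\bf Exact moment bounds and order-sharp tail bounds\\
for canonical von Mises statistics\\
of stationary observations under summable $\varphi$-mixing}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We consider canonical von Mises statistics of order $m$ whose kernels have absolutely summable coefficients in a uniformly bounded basis. The observations are stationary with $\sum_{k\ge0}\varphi(k)\le\Phi$, and the kernel is normalized as in the exponential inequality of Borisov and Volodko. For every sample size, one example maximizes all increasing convex moments of the modulus of the statistic: the $m$th power of the normed sum of a symmetric two-state Markov chain. At each value that it takes, its tail is the largest possible up to a factor depending only on $m$. The least such factor is $\exp\{m/(2e)+O(\log m)\}$. We also obtain the exact large deviation exponent for this class and a bound by a multiple of a normal tail with the optimal variance.

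\noindent{\it Keywords and phrases}: stationary sequence, $\varphi$-mixing, canonical $V$-statistic, Hoeffding's inequality, convex order, two-state Markov chain, extremal problem.
\end{abstract}

\begin{center}
{\bf 1. Introduction. Preliminary results}
\end{center}

This paper asks how large the moments and the tails of a canonical $V$-statistic can be under the conditions of Borisov and Volodko, 2009b. The answer is given by one example, built from a two-state Markov chain. Our approach is to reduce the problem to a stationary sequence of zeros and ones. The convex moments of its partial sums then satisfy, as an inequality, a three-term recurrence that the chain satisfies with equality.

Throughout, $X_1,X_2,\dots$ is a strictly stationary sequence in a measurable space $\mathfrak X$, with marginal law $F$.

\begin{definition}
A bounded measurable function $f$ on $\mathfrak X^m$ is a {\it canonical kernel} if its $F$-integral in any one argument vanishes for all values of the other arguments. The associated {\it canonical von Mises statistic} ($V$-{\it statistic}) is
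$$
V_n:=n^{-m/2}\sum_{1\le j_1,\dots,j_m\le n}f(X_{j_1},\dots,X_{j_m}).
$$
\end{definition}

Let $e_0\equiv1,e_1,e_2,\dots$ be a finite or countable orthonormal basis of $L_2(\mathfrak X,F)$. We study the kernels that are given at every point by
\begin{equation}\label{ker}
f(t_1,\dots,t_m)=\sum_{i_1,\dots,i_m\ge1}f_{i_1,\dots,i_m}e_{i_1}(t_1)\cdots e_{i_m}(t_m),
\end{equation}
where
\begin{equation}\label{B}
\sup_{i,t}|e_i(t)|\le C,\qquad 0<B(f):=C^m\sum_{i_1,\dots,i_m\ge1}|f_{i_1,\dots,i_m}|<\infty .
\end{equation}
Such kernels are canonical. The continuity assumptions in Borisov and Volodko, 2009b serve to obtain (\ref{ker}) pointwise on the support of $F^m$, so their setting is included.

We first recall the cases in which an extremal example is known. Among sums of independent centered variables with values in $[-1,1]$, the simple random walk has the largest convex moments; this underlies the inequality of Hoeffding, 1963. Bentkus, 2004 proved that, at the values taken by the walk, the tail of any such sum is at most $e$ times the tail of the walk. His result covers martingales as well. For comparison with the normal law, see Eaton, 1970 and Pinelis, 1998.

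For finite reversible Markov chains with a given nonnegative second eigenvalue, Le\'on and Perron, 2004 showed that a two-state chain gives the optimal Chernoff exponent. Extensions to general chains with an $L_2$ spectral gap are due to Miasojedow, 2014 and Fan et al., 2021; see also Kachaiev, 2026. These papers bound exponential moments by means of the transition operator.

Under $\varphi$-mixing, Borisov and Volodko, 2009b weakened the assumptions of their paper 2009a by using a moment inequality of Dedecker and Prieur, 2005. If $\sum_{k\ge0}\varphi(k)\le\Phi$, their argument gives
\begin{equation}\label{BV}
\Pp\big(|V_n|>xB(f)\big)\le e^m\exp\big\{-x^{2/m}/(16e\Phi)\big\}
\end{equation}
(for the factor $e^m$, see Remark 2). The best constant known to us comes from Rio, 2000, Chapter 2. He bounds the even moments of a normed sum of centered variables in $[-1,1]$ by those of the normal law with variance $4\Phi-3$. For $m=1$ this yields
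\begin{equation}\label{Rio}
\Pp\big(|V_n|\ge xB(f)\big)\le\sqrt e\,\exp\big\{-x^2/(8\Phi-6)\big\}.
\end{equation}
By H\"older's inequality, it also allows one to replace $16e\Phi$ in (\ref{BV}) by $8\Phi-6$, with a prefactor depending on $m$. Other work has widened the assumptions or the class of statistics. See Peligrad et al., 2007 for sums under projective conditions, Han, 2018 and Shen et al., 2020 for $U$- and $V$-statistics under geometric mixing, and Borisov and Zhechev, 2019 for $V$-processes.

Our goal is to find how far (\ref{BV}) can be improved by any bound that depends only on $n$, $m$, $\Phi$, and $x$. We solve the moment problem exactly. We solve the tail problem up to a factor depending only on $m$, at the values taken by the extremal example. To our knowledge, both results are new even for $m=1$.

\begin{center}
{\bf 2. Main results for weakly dependent observations}
\end{center}

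Write $\mathfrak M_j^k$ for the $\sigma$-field generated by $X_j,\dots,X_k$.

\begin{definition}
The $\varphi$-{\it mixing coefficients} of $\{X_j\}$ are $\varphi(0):=1$ and
$$
\varphi(k):=\sup\big\{|\Pp(A'\mid A)-\Pp(A')|:\ j\ge1,\ A\in\mathfrak M_1^j,\ \Pp(A)>0,\ A'\in\mathfrak M_{j+k}^\infty\big\}
$$
for $k\ge1$. Given $m\ge1$ and $1\le\Phi<\infty$, the class $\mathcal K_m(\Phi)$ consists of all triples (stationary sequence, basis, kernel) that satisfy (\ref{ker}), (\ref{B}), and $\sum_{k\ge0}\varphi(k)\le\Phi$.
\end{definition}

The best possible tail bound for this class is
$$
Q_n(x):=\sup_{\mathcal K_m(\Phi)}\Pp\big(|V_n|\ge xB(f)\big).
$$
It vanishes for $x>n^{m/2}$. Let $Z$ denote a standard normal variable, and put
$$
\alpha:=\frac1{4\Phi-2},\qquad \lambda:=1-2\alpha,\qquad \theta:=\frac{1+\lambda}{1-\lambda}=4\Phi-3 .
$$

\begin{example}
Let $\{\xi_j\}$ be the stationary Markov chain on $\{-1,1\}$ that changes sign at each step with probability $\alpha$. Its $k$-step transition probabilities are $(1\pm\lambda^k)/2$. By the Markov property, $\varphi(k)=\lambda^k/2$ for $k\ge1$, and so $\sum_{k\ge0}\varphi(k)=\Phi$. Take $e_1(t)=t$, $C=1$, and $f=t_1\cdots t_m$. This triple belongs to $\mathcal K_m(\Phi)$ and has $B(f)=1$. Its $V$-statistic is
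$$
V_n^\circ:=(W_n/\sqrt n)^m,\qquad W_n:=\xi_1+\dots+\xi_n .
$$
The set of values of $|V_n^\circ|$ is $\mathcal X_n:=\{(|2j-n|/\sqrt n)^m:\ j=0,\dots,n\}$.
\end{example}

\begin{theorem}
For all $n,m\ge1$, all $\Phi\ge1$, and every nondecreasing convex function $G$ on $[0,\infty)$,
$$
\max_{\mathcal K_m(\Phi)}\E\,G\big(|V_n|/B(f)\big)=\E\,G\big(|V_n^\circ|\big).
$$
\end{theorem}

\begin{theorem}
Put $c_m:=\exp\{(m!)^{1/m}\}$. For all $n,m\ge1$, $\Phi\ge1$, and $x\in\mathcal X_n$,
\begin{equation}\label{tail}
\Pp\big(|V_n^\circ|\ge x\big)\le Q_n(x)\le c_m\,\Pp\big(|V_n^\circ|\ge x\big).
\end{equation}
If, in addition, $\Pp(|V_n^\circ|\ge x)\le e^{-2m-1}$, then $c_m$ can be replaced by $2e$. For an arbitrary $x=a^mn^{m/2}$ with $0<a<1$, relation $(\ref{tail})$ holds with $4^{1/(1-a)}c_m$ in place of $c_m$.
\end{theorem}

To obtain bounds in closed form, put
$$
\rho(t):=\frac{\theta\cosh t+\sqrt{1+\theta^2\sinh^2t}}{1+\theta},\qquad
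I(a):=\sup_{t\ge0}\big(at-\log\rho(t)\big).
$$

\begin{corollary}
Let $m\ge1$ and $\Phi\ge1$.

{\rm(a)} For all $n\ge1$ and $x>0$,
$$
Q_n(x)\le\frac{2e^3}9\,c_m\,\Pp\big(|Z|\ge x^{1/m}/\sqrt\theta\,\big).
$$
Moreover, $\liminf_{n\to\infty}Q_n(x)\ge\Pp(|Z|\ge x^{1/m}/\sqrt\theta\,)$.

{\rm(b)} For all $n\ge1$ and $0<a<1$,
$$
Q_n(a^mn^{m/2})\le2c_m\,e^{-nI(a)}.
$$
Moreover, $\lim_{n\to\infty}n^{-1}\log Q_n(a^mn^{m/2})=-I(a)$.
\end{corollary}

A second example shows that the factor in (\ref{tail}) must grow exponentially with the order. Let $c_m^*(\Phi)$ be the least number that can replace $c_m$ in (\ref{tail}) for all $n$ and all $x\in\mathcal X_n$.

\begin{theorem}
Let $m\ge2$ and $b_m:=(2[m/2]-1)!!$, where $[\,\cdot\,]$ is the integer part. For every $\Phi\ge1$,
$$
0.3\exp\Big\{\frac{2\Phi-1}{8\Phi-6}\,b_m^{2/m}\Big\}\le c_m^*(\Phi)\le
2e(2m+1)\exp\big\{\Gamma(m/2+1)^{2/m}\big\}.
$$
In particular, $\sup_{\Phi\ge1}c_m^*(\Phi)=\exp\{m/(2e)+O(\log m)\}$ as $m\to\infty$.
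\end{theorem}

\begin{remark}
By part (a) of the Corollary, the constant $16e\Phi$ in (\ref{BV}) cannot be lowered below $8\Phi-6$, whatever constant prefactor is allowed. The same part gains a factor of order $\sqrt\theta\,x^{-1/m}$ over the bounds that follow from Rio, 2000, and this order is optimal as $x\to\infty$.

For large deviations, the exponent in (\ref{Rio}) is not sharp. Indeed, for $t>0$,
$$
(\log\rho)'(t)=\frac{\theta\sinh t}{\sqrt{1+\theta^2\sinh^2t}}\le\theta\tanh t<\theta t,
$$
so $I(a)>a^2/(2\theta)$ for every $a\in(0,1]$. Since $I(1)=\log(1+1/\theta)$, the ratio of the two exponents at $a=1$ tends to $2$ as $\Phi\to\infty$.
\end{remark}

\begin{remark}
Borisov and Volodko, 2009b state (\ref{BV}) without the factor $e^m$. This factor appears when the integer part is retained in the last step of their proof. Some prefactor is necessary because $|V_1^\circ|=1$.
\end{remark}

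\begin{remark}
Theorem 1 fails without stationarity. Let $X_2,X_3,\dots$ be independent symmetric signs and let $X_1=X_2$. Then $\Phi=3/2$, but $\E(X_1+X_2)^2=4>3=\E W_2^2$.

Our optimality statements concern the whole class $\mathcal K_m(\Phi)$. A particular sequence or kernel may admit better bounds. We do not determine the exact value of $c_m^*(\Phi)$.
\end{remark}

{\it Proof of Theorem 1}.
The main step is a comparison for sums. We prove it for an arbitrary mean and an arbitrary $\lambda\in[0,1)$. For a bounded random variable $U$, let $\osc U$ be the difference between its essential supremum and its essential infimum.

\begin{proposition}
Let $Y_1,Y_2,\dots$ be a stationary sequence with values in $[0,1]$ and mean $\mu$. Suppose that
\begin{equation}\label{osc}
\osc\,\E(Y_{j+1}+\dots+Y_{j+N}\mid Y_1,\dots,Y_j)\le\frac\lambda{1-\lambda}\qquad\text{for all }j,N\ge1 .
\end{equation}
Let $\{\zeta_j\}$ be the stationary Markov chain on $\{0,1\}$ with mean $\mu$ and transition probabilities $p_{01}=(1-\lambda)\mu$ and $p_{10}=(1-\lambda)(1-\mu)$. Then, for every $n$ and every convex function $G$ on $\mathbb R$,
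$$
\E\,G(Y_1+\dots+Y_n)\le\E\,G(\zeta_1+\dots+\zeta_n).
$$
\end{proposition}

Conditions on conditional expectations of future sums go back to Gordin, 1969. Note that (\ref{osc}) holds for every $[0,1]$-valued function of a stationary Markov chain whose transition laws differ pairwise by at most $\lambda$ in total variation. The chain $\{\zeta_j\}$ has this property, so the Proposition is exact for that class as well.

\medskip
{\it Proof of Proposition}.
We first reduce to the case $Y_j\in\{0,1\}$. Let $\omega_1,\omega_2,\dots$ be independent uniform variables on $[0,1]$, independent of $\{Y_j\}$. The sequence $\widetilde Y_j:=\mathbf 1\{\omega_j\le Y_j\}$ is stationary with mean $\mu$. By Jensen's inequality, applied conditionally on $\{Y_j\}$, its sums have convex moments at least as large as those of the original sums. For $k>j$,
$$
\E(\widetilde Y_k\mid\widetilde Y_1,\dots,\widetilde Y_j)
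=\E\big(\E(Y_k\mid Y_1,\dots,Y_j)\bigm|\widetilde Y_1,\dots,\widetilde Y_j\big).
$$
Conditioning does not increase the oscillation, so (\ref{osc}) is preserved. From now on, let $Y_j\in\{0,1\}$, $S_n:=Y_1+\dots+Y_n$, and $S_0:=0$.

We claim that, for every $n\ge1$ and every nondecreasing function $H$,
\begin{equation}\label{cov}
\Cov\big(Y_{n+1},H(S_n)\big)\le\lambda\Cov\big(Y_n,H(S_n)\big).
\end{equation}
Put
$$
\gamma_k:=\Cov\big(Y_{n+k},H(S_n)\big),\qquad
\delta:=H(Y_2+\dots+Y_{n+1})-H(Y_1+\dots+Y_n).
$$
By stationarity, $\E\delta=0$ and
\begin{equation}\label{shift}
\E\,Y_{n+1+k}\,\delta=\gamma_k-\gamma_{k+1},\qquad k\ge0 .
\end{equation}
We have $\delta\ge0$ when $Y_{n+1}=1$ and $\delta\le0$ when $Y_{n+1}=0$. Hence the positive part $\delta_+$ equals $Y_{n+1}\delta$, and $\E\delta_+=\gamma_0-\gamma_1$. By (\ref{osc}), the variable
$$
U:=Y_{n+1}+\E(Y_{n+2}+\dots+Y_{n+1+N}\mid Y_1,\dots,Y_{n+1})
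$$
satisfies $\osc U\le1/(1-\lambda)$. Since $\delta$ is a function of $Y_1,\dots,Y_{n+1}$, summing (\ref{shift}) over $k=0,\dots,N$ gives
$$
\gamma_0-\gamma_{N+1}=\E\,U\delta=\E\,(U-\operatorname{ess\,inf}U)\delta
\le\frac{\E\delta_+}{1-\lambda}=\frac{\gamma_0-\gamma_1}{1-\lambda}.
$$
By (\ref{osc}) again, the sums $\gamma_1+\dots+\gamma_N$ are bounded in $N$, so $\liminf_N\gamma_N\le0$. Therefore $(1-\lambda)\gamma_0\le\gamma_0-\gamma_1$, which is (\ref{cov}).

Now put $g_n(s):=\E\,G(s+S_n)$. Fix $s$ and take $H(t):=G(s+t+1)-G(s+t)$, which is nondecreasing because $G$ is convex. As the $Y_j$ take only the values $0$ and $1$,
\begin{align*}
\E\,H(S_n)&=g_n(s+1)-g_n(s),\\
\E\,Y_nH(S_n)&=g_n(s+1)-g_{n-1}(s+1),\\
\E\,Y_{n+1}H(S_n)&=g_{n+1}(s)-g_n(s).
\end{align*}
Thus (\ref{cov}) becomes
\begin{equation}\label{rec}
g_{n+1}(s)\le p_{00}\,g_n(s)+p_{11}\,g_n(s+1)-\lambda g_{n-1}(s+1),\qquad n\ge1,
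\end{equation}
where $p_{00}=1-p_{01}$ and $p_{11}=1-p_{10}$.

For the chain, $\E(\zeta_{n+1}-\mu\mid\zeta_1,\dots,\zeta_n)=\lambda(\zeta_n-\mu)$, so (\ref{cov}) is an equality for every $H$. Consequently, $g_n^\circ(s):=\E\,G(s+\zeta_1+\dots+\zeta_n)$ satisfies (\ref{rec}) with equality, whether or not $G$ is convex. Put
$$
D_n:=g_n^\circ-g_n,\qquad \Delta_n:=D_n-p_{00}D_{n-1}.
$$
Then $D_0=D_1=\Delta_1=0$. Using $\lambda=p_{00}p_{11}-p_{01}p_{10}$, we obtain from (\ref{rec})
$$
\Delta_{n+1}(s)\ge p_{11}\Delta_n(s+1)+p_{01}p_{10}D_{n-1}(s+1).
$$
Together with $D_{n+1}=\Delta_{n+1}+p_{00}D_n$, this shows by induction that $\Delta_n\ge0$ and $D_n\ge0$ for all $n$. The Proposition is the inequality $D_n(0)\ge0$. \hfill$\square$

\medskip
We return to Theorem 1, with $\lambda=1-2\alpha$. For a fixed $i\ge1$, the variables $Y_j:=(1+e_i(X_j)/C)/2$ lie in $[0,1]$ and have mean $1/2$. Integrating the definition of $\varphi(k)$ over the events $\{Y_{j+k}>u\}$, $0\le u\le1$, we get
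$$
\big|\E(Y_{j+k}\mid\mathfrak M_1^j)-1/2\big|\le\varphi(k)\quad\text{almost surely}.
$$
So the oscillation in (\ref{osc}) is at most $2(\Phi-1)=\lambda/(1-\lambda)$. For $\mu=1/2$, the sequence $\{2\zeta_j-1\}$ has the law of $\{\xi_j\}$. Hence no convex moment of
$$
T_i:=\frac1{C\sqrt n}\sum_{j=1}^ne_i(X_j)
$$
exceeds the corresponding moment of $W_n/\sqrt n$.

By (\ref{ker}) and the inequality between the arithmetic and geometric means,
$$
\frac{|V_n|}{B(f)}\le\frac{C^m}{B(f)}\sum_{i_1,\dots,i_m\ge1}|f_{i_1,\dots,i_m}|\,
\frac{|T_{i_1}|^m+\dots+|T_{i_m}|^m}m=\sum_{i\ge1}w_i|T_i|^m,
$$
where the weights $w_i\ge0$ are nonrandom and sum to $1$. If $G$ is nondecreasing and convex, then $t\mapsto G(|t|^m)$ is convex. Jensen's inequality now gives
$$
\E\,G\big(|V_n|/B(f)\big)\le\sum_{i\ge1}w_i\,\E\,G(|T_i|^m)\le\E\,G(|V_n^\circ|).
$$
Equality holds in the Example. \hfill$\square$

\medskip
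{\it Proof of Theorem 2}.
We pass from convex moments to tails by the method of Pinelis, 1998 and Bentkus, 2004. It requires the tail of $W_n$ to be log-concave. The point probabilities of $W_n$ need not even be unimodal; their shape is studied in Dekking and Kong, 2011.

\begin{lemma}
The numbers $q_j:=\Pp(W_n\ge2j-n)$ satisfy $q_j^2\ge q_{j-1}q_{j+1}$ for $2\le j\le n-1$.
\end{lemma}

{\it Proof}.
Construct the chain from $\xi_1$ and two sequences of Bernoulli variables with mean $\alpha$, all mutually independent. The $i$th variable of the first sequence tells whether the sign changes after the $i$th visit to $1$. The second sequence does the same for $-1$. Let $\nu_i$ and $\nu_i'$ be their partial sums, with $\nu_0=\nu_0'=0$.

For $1\le j\le n$, the event $\{W_n\ge2j-n\}$ means that the $j$th visit to $1$ precedes the $(n-j+1)$th visit to $-1$. The former lies in the positive run number $1+\nu_{j-1}$, and the latter in the negative run number $1+\nu'_{n-j}$. The runs alternate, and the first is positive with probability $1/2$. Therefore
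$$
q_j=\E\,\chi(\nu_{j-1}-\nu'_{n-j}),
$$
where $\chi(z)$ equals $1$, $1/2$, and $0$ for $z<0$, $z=0$, and $z>0$, respectively.

Fix $2\le j\le n-1$ and put $h_z:=\E\,\chi(z+\nu_{j-2}-\nu'_{n-j-1})$ for $z\in\mathbb Z$. Then $h_0>0$. The sequence $\{h_z\}$ is log-concave, being a convolution of log-concave sequences without internal zeros. We have
\begin{align*}
q_{j\pm1}&=(1-\alpha)^2h_0+2\alpha(1-\alpha)h_{\pm1}+\alpha^2h_{\pm2},\\
q_j&=(1-\alpha)^2h_0+\alpha(1-\alpha)(h_1+h_{-1})+\alpha^2h_0 .
\end{align*}
Put $v_\pm:=(1-\alpha)h_0+\alpha h_{\pm1}$. The inequalities $h_0h_{\pm2}\le h_{\pm1}^2$ and $h_0^2\ge h_1h_{-1}$ give $h_0q_{j\pm1}\le v_\pm^2$ and $h_0q_j\ge v_+v_-$. The lemma follows. \hfill$\square$

\begin{lemma}
Let $r\ge1$, and let $R$ and $T$ be nonnegative random variables with $\E(R^r-v)_+\le\E(T^r-v)_+$ for all $v\ge0$. Suppose that, for some $y>0$, $p>0$, and $\kappa\ge0$,
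\begin{equation}\label{maj}
\Pp(T\ge t)\le p\,e^{-\kappa(t-y)}\qquad\text{for all }t\ge0 .
\end{equation}
Then $\Pp(R\ge y)\le p\exp\{\Gamma(r+1)^{1/r}\}$. If $p\le e^{-2r-1}$, then also $\Pp(R\ge y)\le2ep$.
\end{lemma}

{\it Proof}.
Taking $t=0$ in (\ref{maj}) gives $p\ge e^{-\kappa y}$. Let $\eta$ be a standard exponential variable. For $0<u\le\kappa y$ and $h:=y-u/\kappa$,
\begin{equation}\label{cheb}
(y^r-h^r)\,\Pp(R\ge y)\le\int_h^\infty rt^{r-1}\Pp(T\ge t)\,dt\le p\,e^u\big(\E(h+\eta/\kappa)^r-h^r\big).
\end{equation}
Take $u=(\E\eta^r)^{1/r}=\Gamma(r+1)^{1/r}$. If $u>\kappa y$, then $pe^u>1$ and the first assertion is trivial. Otherwise it follows from (\ref{cheb}), because $\E(h+\eta/\kappa)^r\le y^r$ by Minkowski's inequality.

If $p\le e^{-2r-1}$, then $\kappa y\ge2r+1$. Take $u=1$, so that $w:=r/(\kappa h)\le1/2$. Then
$$
\E(h+\eta/\kappa)^r-h^r\le h^r(\E e^{w\eta}-1)\le2wh^r\le2(y^r-h^r),
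$$
and (\ref{cheb}) gives the second assertion. \hfill$\square$

\medskip
The lower bound in (\ref{tail}) holds because the Example belongs to $\mathcal K_m(\Phi)$. The upper bounds are trivial if $n=1$ or $x=0$. Let $n\ge2$ and $x=(y/\sqrt n)^m$ with $0<y\le n$. By Theorem 1, the moment hypothesis of Lemma 2 holds for
\begin{equation}\label{RT}
R:=\sqrt n\,\big(|V_n|/B(f)\big)^{1/m},\qquad T:=|W_n|,\qquad r:=m .
\end{equation}
Define $q$ on $[2-n,n]$ by $q(2j-n):=2q_j$, with $\log q$ linear between these points. By Lemma 1, $\log q$ is concave. It is also nonincreasing, and $\Pp(T\ge t)\le q(t)$ on $[0,n]$ by the symmetry of $W_n$. Thus (\ref{maj}) holds with $p=q(y)$ and with $-\kappa$ equal to the left derivative of $\log q$ at $y$. If $x\in\mathcal X_n$, then $q(y)=\Pp(|V_n^\circ|\ge x)$, and Lemma 2 gives the first two assertions.

For $y=an$ with $0<a<1$, put $j:=[(n+y)/2]$. Then $1\le j\le n-1$, $q(y)\le2q_j$, and $\Pp(T\ge y)\ge2q_{j+1}$. Since $q_n=(1-\alpha)^{n-1}/2\ge2^{-n}$, Lemma 1 yields
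$$
(q_j/q_{j+1})^{n-j}\le q_j/q_n\le2^n .
$$
As $n-j\ge n(1-a)/2$, we get $q(y)\le4^{1/(1-a)}\Pp(T\ge y)$. This proves the last assertion. \hfill$\square$

\medskip
{\it Proof of Corollary}.
Define the commuting positive operators $P_nG(s):=\E\,G(s+W_n)$, where $W_0:=0$. In terms of $\xi_j=2\zeta_j-1$, the equality case of (\ref{rec}) reads
\begin{equation}\label{tel}
P_{n+1}-P_n=(1+\lambda)P_n(P_1-P_0)+\lambda(P_n-P_{n-1}),\qquad n\ge1 .
\end{equation}
This is the discrete telegraph equation of Goldstein, 1951. By induction, it shows that $P_nK$ is nondecreasing in $n$ for every convex $K$.

(a) Consider the functions $G(s)=\E(s-h+vZ)_+^3$ with $h\in\mathbb R$ and $v\ge0$. Both $G$ and $G''$ are convex, so $K:=P_1G-G$ is nonnegative and convex. We claim that
$$
(P_{n+1}-P_n)G\le\theta P_nK,\qquad n\ge0 .
$$
For $n=0$ this holds because $\theta\ge1$. The induction step follows from (\ref{tel}), since $P_{n-1}K\le P_nK$ and $1+\lambda+\lambda\theta=\theta$.

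Next we use an argument that goes back to Eaton, 1970. For fixed $s$, put $\psi(u):=\frac12\big(G(s+\sqrt u)+G(s-\sqrt u)\big)-G(s)$. Its derivative $\frac14\int_{-1}^1G''(s+t\sqrt u)\,dt$ is nondecreasing in $u$, so $\psi$ is convex. Since $\psi(0)=0$,
$$
\theta K(s)=\theta\psi(1)\le\psi(\theta)\le\E\,\psi(\theta Z^2)=\widetilde G(s)-G(s),
$$
where $\widetilde G(s):=\E\,G(s+\sqrt\theta Z)$. Hence $P_{n+1}G\le P_n\widetilde G$. The function $\widetilde G$ has the same form as $G$, and iteration gives
$$
\E(W_n-h)_+^3\le\E(\sqrt{n\theta}\,Z-h)_+^3,\qquad h\in\mathbb R .
$$

The function $\Psi(t):=\Pp(\sqrt{n\theta}\,Z\ge t)$ is log-concave. So for each $t$ there is $\beta>0$ with $\Psi(u)\le\Psi(t)e^{-\beta(u-t)}$ for all $u$. Taking $h=t-3/\beta$, as in Pinelis, 1998, we find
$$
\Pp(W_n\ge t)\le(\beta/3)^3\int_h^\infty3(u-h)^2\Psi(u)\,du\le\frac{2e^3}9\,\Psi(t).
$$
Thus $\Pp(|W_n|\ge t)\le(4e^3/9)\Psi(t)$. By the log-concavity of $\Psi$, condition (\ref{maj}) holds for $T=|W_n|$ at any $y>0$, with $p=(4e^3/9)\Psi(y)$. Lemma 2 applied to (\ref{RT}) gives the upper bound. The lower bound follows from the central limit theorem for $\{\xi_j\}$, whose asymptotic variance is $1+2\sum_{k\ge1}\lambda^k=\theta$.

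(b) Put $M_n(t):=\E e^{tW_n}$. By (\ref{tel}),
\begin{equation}\label{mgf}
M_{n+1}=(1+\lambda)(\cosh t)M_n-\lambda M_{n-1},\qquad M_0=1,\quad M_1=\cosh t .
\end{equation}
The number $\rho(t)$ is the larger root of $z^2-(1+\lambda)z\cosh t+\lambda$. This polynomial is nonpositive at $z=\cosh t$, so $M_1/M_0\le\rho(t)$. By induction, $M_{n+1}/M_n\le\rho(t)$ for all $n$. Hence $\Pp(|W_n|\ge t)\le2\rho(\kappa)^ne^{-\kappa t}$ for all $\kappa,t\ge0$. The upper bound follows on applying Lemma 2 with $y=an$ and minimizing over $\kappa$.

Finally, $\rho(t)$ is the Perron eigenvalue of the tilted transition matrix of $\{\xi_j\}$. The large deviation principle for finite irreducible chains (Dembo and Zeitouni, 1998, Theorem 3.1.2) and the continuity of $I$ on $(0,1)$ give $n^{-1}\log\Pp(|W_n|\ge an)\to-I(a)$. This is the matching lower bound. \hfill$\square$

\medskip
{\it Proof of Theorem 3}.
We start with the lower bound. Let $F$ be the uniform law on $\mathfrak X=\{-1,1\}^{N+1}$, and write the points of $\mathfrak X$ as $t=(t^{(0)},\dots,t^{(N)})$. The products of distinct coordinates, including the empty product, form an orthonormal basis with $C=1$. Let $\{X_j\}$ be the stationary chain that, at each step, is drawn anew from $F$ with probability $1/\Phi$ and otherwise stays in place. Then $\varphi(j)\le(1-1/\Phi)^j$, so $\sum_{j\ge0}\varphi(j)\le\Phi$.

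Put $k:=2[m/2]$ and
$$
f(t_1,\dots,t_m):=\big(t_m^{(0)}\big)^{m-k}\,\frac1N\sum_{i=1}^Nt_1^{(i)}\cdots t_k^{(i)} .
$$
This kernel has the form (\ref{ker}) with $B(f)=1$. Different coordinates of the chain are uncorrelated at all lags, and each has autocovariance $(1-1/\Phi)^j$ at lag $j$. By the multivariate central limit theorem for finite chains, $V_n$ converges in distribution to
$$
(2\Phi-1)^{m/2}\,Z_0^{m-k}\,\frac1N\sum_{i=1}^NZ_i^k,
$$
where the $Z_i$ are independent standard normal variables. As $N\to\infty$, this limit tends almost surely to $x_0Z_0^{m-k}$, where $x_0:=(2\Phi-1)^{m/2}b_m$.

Fix $0<x<x_0$ and choose $x_n\in\mathcal X_n$ with $x_n\to x$. Letting first $n$ and then $N$ tend to infinity, we obtain
$$
\liminf_{n\to\infty}Q_n(x_n)\ge\Pp(|Z_0|\ge1)>0.3 .
$$
On the other hand,
$$
\lim_{n\to\infty}\Pp\big(|V_n^\circ|\ge x_n\big)=\Pp\big(|Z|\ge x^{1/m}/\sqrt\theta\,\big)\le\exp\big\{-x^{2/m}/(8\Phi-6)\big\}.
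$$
The lower bound follows as $x\uparrow x_0$.

For the upper bound we need the concavity of $u\mapsto\log M_n(\sqrt u)$. This is a consequence of the Lee--Yang property of the Ising chain (cf.\ Newman, 1975), and we check it directly. By (\ref{mgf}), $M_n$ is a polynomial of degree $n$ in $\cosh t$, and this polynomial is even or odd. Its zeros $z_1,\dots,z_n$ are real: for $\lambda>0$, (\ref{mgf}) is a recurrence of orthogonal polynomials, and for $\lambda=0$ we have $M_n=\cosh^nt$. Since $M_n(t)>0$ for real $t$, all the zeros lie in $(-1,1)$. Therefore
$$
\frac{M_n'(t)}{tM_n(t)}=\sum_{i=1}^n\frac{\tanh(t/2)}t\cdot\frac{\cosh t+1}{\cosh t-z_i}
$$
is positive and decreasing for $t>0$, which proves the concavity.

Let $x=(y/\sqrt n)^m\in\mathcal X_n$, and write $p:=\Pp(|W_n|\ge y)=e^{-L}$. If $L\le1$, then $Q_n(x)\le1\le ep$. If $L\ge2m+1$, then $Q_n(x)\le2ep$ by Theorem 2. So assume that $1<L<2m+1$, which forces $n\ge2$ and $y>0$.

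By the proof of Theorem 2, condition (\ref{maj}) holds for $T=|W_n|$ with this $p$ and some $\kappa\ge L/y$. Thus $|W_n|$ is stochastically smaller than $y+(\eta-L)/\kappa$, where $\eta$ is standard exponential. For $t_0:=\kappa(1-1/L)$, this gives
$$
M_n(t_0)e^{-t_0y}\le e^{1-L}\,\E e^{(1-1/L)\eta}=eLp .
$$
By the concavity proved above, there are $d_0$ and $d_1>0$ such that $\log M_n(t)\le d_0+d_1t^2$ for all $t$, with equality at $t_0$. Chernoff's inequality now yields
$$
\Pp(W_n^2\ge v)\le2e^{d_0-v/(4d_1)}=p'e^{-(v-y^2)/(4d_1)},\qquad v\ge0,
$$
where
$$
p':=2e^{d_0-y^2/(4d_1)}\le2e^{d_0+d_1t_0^2-t_0y}\le2eLp .
$$
Take $R$ from (\ref{RT}) and apply Lemma 2 to $R^2$ and $W_n^2$, with $r=m/2$, at the point $y^2$. We obtain
$$
Q_n(x)\le2e(2m+1)\,p\exp\big\{\Gamma(m/2+1)^{2/m}\big\},
$$
which is the upper bound.

By Stirling's formula, $b_m^{2/m}=m/e+O(\log m)$ and $\Gamma(m/2+1)^{2/m}=m/(2e)+O(\log m)$. Taking $\Phi=1$ in the lower bound gives the last assertion. \hfill$\square$

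\begin{center}
{\bf References}
\end{center}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bentkus, V., 2004. On Hoeffding's inequalities. Ann. Probab. 32, 1650--1673.

Borisov, I.S., Volodko, N.V., 2009a. Exponential inequalities for the distributions of canonical $U$- and $V$-statistics of dependent observations. Siberian Adv. Math. 19, 1--12.

Borisov, I.S., Volodko, N.V., 2009b. A note on exponential inequalities for the distribution tails of canonical von Mises' statistics of dependent observations. arXiv:0907.0058.

Borisov, I.S., Zhechev, V.A., 2019. Exponential inequalities for the distributions of $V$-processes based on dependent observations. Siberian Adv. Math. 29, 263--273.

Dedecker, J., Prieur, C., 2005. New dependence coefficients. Examples and applications to statistics. Probab. Theory Related Fields 132, 203--236.

Dekking, M., Kong, D., 2011. Multimodality of the Markov binomial distribution. J. Appl. Probab. 48, 938--953.

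Dembo, A., Zeitouni, O., 1998. Large Deviations Techniques and Applications, 2nd ed. Springer, New York.

Eaton, M.L., 1970. A note on symmetric Bernoulli random variables. Ann. Math. Statist. 41, 1223--1226.

Fan, J., Jiang, B., Sun, Q., 2021. Hoeffding's inequality for general Markov chains and its applications to statistical learning. J. Mach. Learn. Res. 22, no. 139.

Goldstein, S., 1951. On diffusion by discontinuous movements, and on the telegraph equation. Quart. J. Mech. Appl. Math. 4, 129--156.

Gordin, M.I., 1969. The central limit theorem for stationary processes. Soviet Math. Dokl. 10, 1174--1176.

Han, F., 2018. An exponential inequality for $U$-statistics under mixing conditions. J. Theoret. Probab. 31, 556--578.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13--30.

Kachaiev, O., 2026. A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098.

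Le\'on, C.A., Perron, F., 2004. Optimal Hoeffding bounds for discrete reversible Markov chains. Ann. Appl. Probab. 14, 958--970.

Miasojedow, B., 2014. Hoeffding's inequalities for geometrically ergodic Markov chains on general state space. Statist. Probab. Lett. 87, 115--120.

Newman, C.M., 1975. Inequalities for Ising models and field theories which obey the Lee--Yang theorem. Comm. Math. Phys. 41, 1--9.

Peligrad, M., Utev, S., Wu, W.B., 2007. A maximal $L_p$-inequality for stationary sequences and its applications. Proc. Amer. Math. Soc. 135, 541--550.

Pinelis, I., 1998. Optimal tail comparison based on comparison of moments. In: High Dimensional Probability. Progr. Probab. 43, Birkh\"auser, Basel, 297--314.

Rio, E., 2000. Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants. Springer, Berlin.

Shen, Y., Han, F., Witten, D., 2020. Exponential inequalities for dependent $V$-statistics via random Fourier features. Electron. J. Probab. 25; arXiv:2001.01297.

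\endgroup
\end{document}
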